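\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cB}{\mathcal B}
\newcommand{\cI}{\mathcal I}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbf 1}
\newcommand{\tO}{\tilde O}
\newcommand{\Train}{\mathrm{Train}}

\title{Online Label Shift: Optimal Dynamic Regret with $T^{3/8}$ Retrainings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
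This paper asks how often a classifier must be retrained under supervised online label shift if the learner may combine the models it has already trained. Over $T$ rounds in which the label marginals have total variation $V$, Baby et al.\ (2023) attain the minimax dynamic regret with about $T^{1/3}V^{2/3}$ calls to weighted ERM, a number that can be linear in $T$. For the 0--1 loss we show that
\[
\min\big\{T^{1/3}V^{2/3},\;T^{1/3}V^{1/6},\;\sqrt{T/V}\big\}
\]
calls suffice, up to factors polynomial in $\log T$ and the number of classes $K$. The count peaks at $T^{3/8}$, when $V=T^{1/4}$, and falls as the drift grows further. The bound $T^{3/8}$ needs no knowledge of $V$. Our learner predicts by a knockout tournament among binary classifiers, and uses each new model only to repair them. When the hypothesis class is accessed through a black-box class-weighted trainer and $K\gtrsim\log^2T$, we prove matching lower bounds in all three regimes. In this model the exponent $3/8$ cannot be lowered even if arbitrary dependence on $K$ is allowed.
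\end{abstract}

\section{Introduction}\label{sec:intro}

A deployed classifier often sees the class proportions change while each class keeps the same distribution of covariates. This is label shift \citep{saerens,lipton}. In its online form the proportions may change at every round \citep{wu,bai}. For Supervised Online Label Shift (SOLS), \citet{baby} determined the minimax dynamic regret against a finite class $\cH$. Up to logarithms it is $T^{2/3}V^{1/3}+\sqrt{T\log|\cH|}$, where $V$ is the total variation of the label marginals. They attain it by Empirical Risk Minimization (ERM) with the classes re-weighted to their estimated current proportions. Since training is the expensive step, they also give a lazy version that retrains only $\tO(T^{1/3}V^{2/3})$ times.

This count looks hard to improve. It is the number of statistically significant moves that the marginal can make, and each move can make the current model stale. Storing old models and redeploying the best of them does not help in the worst case (Proposition~\ref{prop:proper}). However, all the old models describe the same class-conditionals, and together they may predict well under a marginal for which each of them is poor. We therefore ask how many retrainings are needed when the learner may \emph{combine} old models. Table~\ref{tab:main} gives the answer for the 0--1 loss. Our contributions are as follows.

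\begin{table}[t]
\centering
\begin{tabular}{lccc}
\toprule
Drift & \citet{baby} & This paper, $V$ unknown & This paper, $V$ known\\
\midrule
$T^{-1/2}\le V\le 1$ & $T^{1/3}V^{2/3}$ & $T^{1/3}V^{2/3}$ & $T^{1/3}V^{2/3}$\\
$1\le V\le T^{1/4}$ & $T^{1/3}V^{2/3}$ & $T^{1/3}V^{1/6}$ & $T^{1/3}V^{1/6}$\\
$T^{1/4}\le V\le T$ & $T^{1/3}V^{2/3}$ & $T^{3/8}$ & $\sqrt{T/V}$\\
\bottomrule
\end{tabular}
\caption{\emph{Retrainings used to attain the minimax regret}, up to factors polynomial in $K$ and $\log T$. For $K\gtrsim\log^2T$, the first column of bounds is optimal among learners that deploy members of $\cH$. The other two are optimal among all learners in the model of Section~\ref{sec:setup}.}
\label{tab:main}
\end{table}

\begin{itemize}
\item \textbf{Optimal regret with few retrainings.} We give a learner that attains the minimax regret with $\tO(T^{3/8})$ retrainings, without knowing $V$ and without a lower bound on the class proportions (Theorem~\ref{thm:adaptive}). At $V=\sqrt T$, for example, the count drops from $T^{2/3}$ to $T^{3/8}$, and to $T^{1/4}$ if $V$ is known.
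\item \textbf{The price of a retraining budget.} For $V\ge1$, a budget of $m$ retrainings adds about $(T/m)\min\{\sqrt V,m^{1/3}\}$ to the regret (Theorem~\ref{thm:budget}). The exponents do not depend on $K$.
\item \textbf{Matching lower bounds.} With enough classes, no way of combining the outputs of a black-box class-weighted trainer does better, even if the learner may train for marginals that never occur (Theorem~\ref{thm:lower}).
\end{itemize}

\textbf{Notes on technical novelties.} Covering the simplex of marginals with models gives exponents that grow with $K$. We avoid this through an exact identity. Any advantage that a new multiclass model has over our tournament can be converted into an equal total improvement of the $\binom K2$ binary classifiers that referee it. Regret is thus charged to the growth of planar convex sets, the pairwise ROC hulls. We show that $m$ enlargements of such a set, measured in directions of total variation $V$, add up to $O(\min\{m^{1/3},\sqrt{1+V}\})$. The lower bound realizes this growth by a martingale. It uses additional classes as a hierarchy of locks, which keep the trainer from revealing a step of the martingale before the label marginal calls for it. Appendix~\ref{app:related} credits the earlier ideas on which these arguments draw.

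\section{Problem Setup}\label{sec:setup}

Let $\cX$ be the input space, $[K]$ the labels and $\Delta_K$ the simplex, with $K,T\ge2$. All norms are $\ell_1$. The class-conditionals $P_1,\dots,P_K$ are fixed and unknown. The accuracy of $f:\cX\to[K]$ under a marginal $w\in\Delta_K$ is
\[
A_w(f)=\sum_k w_k\,P_k(f(x)=k).
\]
For a finite class $\cH$ of classifiers put $A^*_w=\max_{h\in\cH}A_w(h)$.

Unknown marginals $q_1,\dots,q_T$ are fixed in advance, and $V_T=\sum_{t\ge2}\|q_t-q_{t-1}\|$. In round $t$ the learner commits to a classifier $f_t$, which need not lie in $\cH$. It then observes an independent example with $y_t\sim q_t$ and $x_t\sim P_{y_t}$. The dynamic regret under the 0--1 loss, and the minimax rate of \citet{baby}, are
\[
R_T=\sum_{t=1}^T\big(A^*_{q_t}-A_{q_t}(f_t)\big),\qquad
R^\star(V)=T^{2/3}V^{1/3}+\sqrt{T\log(2|\cH|)} .
\]
We write $\tO(\cdot)$ to hide a fixed polynomial in $K$ and $\log(T/\delta)$, where $\delta$ is a failure probability. It hides no dependence on $\cH$.

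The learner has no description of $\cH$. It can obtain members of $\cH$ only from the following routine, and one call to the routine is one \emph{retraining}.

\begin{definition}[class-weighted trainer]\label{def:trainer}
A trainer takes $w\in\Delta_K$ and $n\in\{0,\dots,T\}^K$, reads the first $n_k$ training covariates of each class $k$, and returns $\Train(w,n)\in\cH$. With probability at least $1-\delta$ over the training covariates, it must satisfy, for all $w$ and $n$,
\[
A_w(\Train(w,n))\ge A^*_w-\sum_kw_k\,\alpha(n_k),\qquad
\alpha(n_k)=\min\Big\{1,\sqrt{2\log(2KT|\cH|/\delta)/n_k}\Big\},
\]
where $\alpha(0)=1$.
\end{definition}

By Hoeffding's inequality and a union bound, ERM with weight $w_k/n_k$ on each example of class $k$ is a trainer. So our upper bounds count ordinary weighted ERM calls. An exact maximizer of $A_w$ is also a trainer, and our main lower bound uses one.

\section{Adaptation by Recombining Old Models}\label{sec:upper}

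For two classes, a standard way to reuse models is to store their ROC points and select the best point for the current class proportions \citep{provost}. We keep one such library for each \emph{pair} of classes. All proofs for this section are in Appendix~\ref{app:upper}.

A \emph{referee} for the unordered pair $\{j,k\}$ is a map $b_{jk}:\cX\to\{j,k\}$. One referee for each pair defines a \emph{knockout classifier} $g$. At a point $x$, label 1 meets label 2, the winner meets label 3, and so on. Each match is decided by its referee at $x$, and $g(x)$ is the last winner.

Given another classifier $h$, we \emph{repair} the referees as follows. At $x$, start from $k_0=h(x)$ and let $k_i$ be the label that eliminated $k_{i-1}$, until $k_r=g(x)$ is reached. Reverse these $r$ verdicts by setting $b'_{k_{i-1}k_i}(x)=k_{i-1}$, and put $b'_{jk}(x)=b_{jk}(x)$ for all other pairs.

\begin{lemma}[repair identity]\label{lem:repair}
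For any class-conditionals and any $w\in\Delta_K$,
\[
A_w(h)-A_w(g)=\sum_{j<k}\big(A_w(b'_{jk})-A_w(b_{jk})\big).
\]
\end{lemma}

The accuracy of $b_{jk}$ is the inner product of $(w_j,w_k)$ with the point $(P_j(b_{jk}=j),P_k(b_{jk}=k))$. Suppose that each referee is the best in its library and that $h$ beats $g$. Then the repaired referees enlarge the convex hulls of the libraries. The next lemma limits the total enlargement.

\begin{lemma}[growth of planar hulls]\label{lem:hull}
Let $\{(1,0),(0,1)\}\subseteq Z_0\subseteq\dots\subseteq Z_n\subset[0,1]^2$ be finite sets, and put $H_i(v)=\max_{z\in Z_i}\langle v,z\rangle$. Let $v_1,\dots,v_n\in\mathbb R_+^2$ have norm at most one, and let $\Gamma=\sum_{i<n}\|v_{i+1}-v_i\|$. Then
\[
\sum_{i=1}^n\big(H_i(v_i)-H_{i-1}(v_i)\big)\le\min\big\{n^{1/3},\,5\sqrt{1+\Gamma}\big\}.
\]
\end{lemma}

If we retrain at random times, the enlargements at those times control the regret over all rounds. This is the plan of the algorithm.

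\subsection{Proposed algorithm and performance guarantees}

\textbf{Data.} The examples of each class go alternately to a training list and a validation list. Let $N_{t,k}$ count the examples of class $k$ before round $t$. Let $n_{t,k}$ be the largest element of $\{0,1,2,4,8,\dots\}$ that is at most $N_{t,k}/2$. An \emph{epoch} is a maximal interval of rounds on which the vector $n_t$ is constant. There are at most $1+K\log_2T$ epochs. Let $\hat P_{t,k}$ be the empirical distribution of the first $n_{t,k}$ validation covariates of class $k$, or a fixed point mass if $n_{t,k}=0$.

\textbf{Tracking the marginal.} We use a low-switching regressor in the spirit of the LPA algorithm of \citet{baby}. We give a variant because we also need to bound its path length. Put
\[
L=2\log(2^KT^2/\delta),\qquad \rho(n)=\sqrt{L/n},
\]
and let $\bar y_I\in\Delta_K$ be the empirical label distribution on an interval $I$ of rounds. Start with $\hat q_1$ uniform. After round $t$, look for an interval $I=[s,t]$ that starts after the round of the previous jump, if any, and satisfies $\|\bar y_I-\hat q_t\|>5\rho(|I|)$. If there is one, take the shortest and \emph{jump} to $\hat q_{t+1}=\bar y_I$. Otherwise keep $\hat q_{t+1}=\hat q_t$. Let $S_t$ count the jumps before round $t$, and put
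\[
W_t=1+\sum_{s=2}^t\|\hat q_s-\hat q_{s-1}\|,\qquad
\hat A_t(f)=\sum_k\hat q_t(k)\,\hat P_{t,k}(f=k).
\]

\textbf{Retraining rate.} In \emph{budget mode} we set $p_t=m/T$. In \emph{adaptive mode} we set $p_t=T^{-2/3}\omega_t^{1/6}$, where $\omega_t$ is the smallest power of two that is at least $\min\{W_t,T^{1/4}\}$.

\begin{algorithm}[t]
\caption{\texttt{TrainAndRepair}, round $t$}\label{alg:main}
\begin{algorithmic}[1]
\STATE If an epoch begins, reset each library $\cB_{jk}$ to the two constant referees.
\IF{in adaptive mode and $S_t\le T^{1/3}$ (the \emph{warm-up})}
\STATE Deploy $\Train(\hat q_t,n_t)$, making a new call only if the arguments have changed.
\ELSE
\STATE For each pair, select a referee $b_{jk}\in\cB_{jk}$ that maximizes $\hat A_t$.
\STATE Deploy the knockout classifier $g_t$ of the selected referees.
\STATE With probability $p_t$, call $h_t=\Train(\hat q_t,n_t)$, repair the selected referees with $h_t$, and append each $b'_{jk}$ to $\cB_{jk}$.
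\ENDIF
\STATE Observe $(x_t,y_t)$. Update the data lists and the tracker.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} puts these parts together. After $m$ repairs, a prediction takes one evaluation of each of the $m$ stored models and $O(K^2(m+1))$ further operations.

\begin{theorem}\label{thm:adaptive}
Run Algorithm~\ref{alg:main} in adaptive mode with any trainer. With probability at least $1-6\delta$, its regret is $R_T=\tO(R^\star(V_T))$ and the number of retrainings is
\[
\tO\Big(1+\min\big\{T^{1/3}V_T^{2/3},\;T^{1/3}V_T^{1/6},\;T^{3/8}\big\}\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:budget}
Run Algorithm~\ref{alg:main} in budget mode with any trainer and $1\le m\le T$. With probability at least $1-6\delta$, it retrains at most $2m+\log(T/\delta)$ times and
\[
R_T=\tO\Big(R^\star(V_T)+\sqrt{Tm}+\frac Tm\min\big\{\sqrt{1+V_T},\,m^{1/3}\big\}\Big).
\]
\end{theorem}

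\begin{remark}
The term $\sqrt{Tm}$ is the statistical cost of combining $m$ models. Because the referees are selected on validation data, it carries no factor of $\log|\cH|$. It is at most $R^\star(V_T)$ whenever $m\le T^{1/3}V_T^{2/3}$, that is, for every budget below the count of \citet{baby}.
\end{remark}

\section{Lower Bounds on Retraining}\label{sec:lower}

We first show that some recombination is necessary. All proofs for this section are in Appendix~\ref{app:lower}.

\begin{proposition}\label{prop:proper}
Let $K\ge16\log T+2$, $V>0$, and let $1\le m\le T/4$ be an integer. There is an instance with $V_T\le V$ on which every sequence $f_1,\dots,f_T\in\cH$ with at most $m$ distinct terms has $R_T\ge\frac{T}{128}\min\{1,V/m\}$.
\end{proposition}

So the count of \citet{baby} is optimal for learners that deploy trained models unchanged. The next theorem places no restriction on the deployed classifiers, or on the class weights passed to the trainer.

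\begin{theorem}\label{thm:lower}
Let $B\ge2$ and $J\ge1$ be integers with $B^J>T$. Let $K\ge16J^2+3$, $V\ge1/T$, and let $1\le m\le T/6$ be an integer. For every randomized learner that retrains at most $m$ times, there is an instance with $V_T\le V$ on which
\[
\E R_T\ \ge\ \frac{10^{-6}}{J^2B^3}\cdot\frac Tm\,\min\big\{V,\sqrt V,m^{1/3}\big\}.
\]
In this instance the trainer maximizes $A_w$ exactly, $\log|\cH|=O(K\log B)$, and $q_t(k)\ge1/(16K)$ for all $t,k$. The bound holds even if $q_t$ is revealed at the start of round $t$.
\end{theorem}

Taking $B=2$ matches the budget term of Theorem~\ref{thm:budget} for $V\ge1$, and yields the following.

\begin{corollary}\label{cor:main}
Let $K\ge16\lceil\log_2(T+1)\rceil^2+3$ and $T^{-1/2}\le V\le T$. Up to factors polynomial in $K$ and $\log T$, the smallest budget $m\ge1$ that allows expected regret $\tO(R^\star(V))$ on all instances with $V_T\le V$ is
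\[
m^\star(V)=\min\big\{T^{1/3}V^{2/3},\;T^{1/3}V^{1/6},\;\sqrt{T/V}\big\}.
\]
\end{corollary}

\begin{remark}[unknown drift]
A learner that attains the minimax rate for all $V$ must attain it at $V=T^{1/4}$. Hence it retrains about $T^{3/8}$ times on some instance with $V_T\le T^{1/4}$. That instance also satisfies $V_T\le V$ for every larger $V$. So the middle column of bounds in Table~\ref{tab:main} is optimal as a worst-case bound over $\{V_T\le V\}$.
\end{remark}

\begin{remark}[a fixed number of classes]
Fix $0<\zeta<3/8$. Take $J=\lceil5/\zeta\rceil$, $K=16J^2+3$, $B=\lceil(T+1)^{1/J}\rceil$ and $V=T^{1/4}$. A learner with $O(T^{3/8-\zeta})$ retrainings then has regret $\Omega(T^{3/4+\zeta/15})$, whereas $R^\star(V)=O(T^{3/4})$. So no bound of the form $C(K)\,T^{3/8-\zeta}$ holds for all $K$.
\end{remark}

\section{Conclusion}

Under online label shift, models trained for past marginals can be combined into good classifiers for new ones. This lowers the worst-case number of retrainings needed for minimax regret from about $T$ to about $T^{3/8}$, and this exponent is optimal for black-box class-weighted training. Two questions remain open: the exact exponents for each small $K$, and whether a trainer that accepts covariate-dependent weights permits fewer calls.

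\appendix

\section{Limitations}

Our results concern the 0--1 loss, whereas \citet{baby} allow any bounded loss. Our learner saves training at the cost of storing and evaluating the models of the current epoch. We have not optimized the powers of $K$, and we report no experiments.

Theorem~\ref{thm:lower} is a black-box bound: it applies to learners that must work with every trainer in Definition~\ref{def:trainer}. It does not cover learners that weight individual examples or exploit the sampling noise of a particular ERM routine. It also needs many classes, and we do not claim that our exponents are optimal for small $K$.

\section{Related work}\label{app:related}

\textbf{Online label shift and lazy updates.} The closest result is the lazy weighted ERM of \citet{baby}. We know of no earlier improvement on its retraining count. The methods of \citet{wu} re-weight the scores of one offline model and are compared with other re-weightings of that model. For convex losses, \citet{qian} reduce the cost of adaptation by detecting changes and restarting, and \citet{mhaisen} charge for each change of decision. \citet{gafni} reuse data from recurring regimes. Our learner may change its classifier freely, and no marginal needs to recur.

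\textbf{Combining classifiers.} Libraries of ROC points are due to \citet{provost}. Reducing multiclass prediction to elimination tournaments, with a regret analysis along the matches played, is due to \citet{tournaments}. Patching a classifier where a new model beats it appears in \citet{bounties}. Lemma~\ref{lem:repair} differs from tournament reductions in the direction of its use. It builds better binary classifiers from a multiclass trainer, and needs no binary learner. Querying at random times is borrowed from label-efficient prediction \citep{labeleff}.

\textbf{One predictor for many objectives.} Serving all marginals at once is a form of omniprediction \citep{omni,hu}. For two classes, \citet{gibbs} train models on a grid of weighted 0--1 losses and combine them on held-out data. The usual boosting arguments reach error $\epsilon$ in order $\epsilon^{-2}$ calls to a learner that fits residuals. At the error $\epsilon=(V/T)^{1/3}$ relevant here, the smaller of this count and that of \citet{baby} still reaches $\sqrt T$. Polytope approximation \citep{dudley,bi} shows that $O_K(\epsilon^{-(K-1)/2})$ members of $\cH$ serve all marginals. The corresponding count in Theorem~\ref{thm:budget} is $\mathrm{poly}(K)\,\epsilon^{-3/2}$, up to logarithms, for average error along any sequence. Its exponent is larger for $K\le3$ and smaller for $K\ge5$.

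\textbf{Mass movement.} The $n^{1/3}$ half of Lemma~\ref{lem:hull} adapts the two-potential argument of \citet{overhang} for the overhang problem. The parabolic schedule in our lower bound is modeled on the stacks of \citet{pz}. Hiding a chain from an oracle by randomization is a standard device in optimization lower bounds \citep{ws}. To our knowledge, the $\sqrt{1+\Gamma}$ half of Lemma~\ref{lem:hull} and the lock construction are new.

\section{Omitted proofs from Section~\ref{sec:upper}}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:repair}]
Fix $x$ and a label $y$. Each of $k_1,\dots,k_r$ survives longer than its predecessor, so the labels $k_0,\dots,k_r$ are distinct, and so are the reversed pairs. Therefore
\begin{align*}
\sum_{j<k}\big(\I\{b'_{jk}(x)=y\}-\I\{b_{jk}(x)=y\}\big)
&=\sum_{i=1}^r\big(\I\{k_{i-1}=y\}-\I\{k_i=y\}\big)\\
&=\I\{h(x)=y\}-\I\{g(x)=y\}.
\end{align*}
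Take the expectation over $y\sim w$ and $x\sim P_y$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hull}]
For $\theta\in[0,1]$ let $u_i(\theta)=H_i(\theta,1-\theta)$. These functions are convex, piecewise linear and nondecreasing in $i$. They satisfy $|u_i'|\le1$ and $\max\{\theta,1-\theta\}\le u_i\le1$.

\emph{First bound.} The function $D_i=u_i-u_{i-1}$ is nonnegative and vanishes at $0$ and $1$. Also $\sum_i\int D_i\le1/4$. Integration by parts and convexity give $-\int u_i'D_i'=\int D_i\,du_i'\ge0$. Hence
\[
\int(u_{i-1}')^2-\int(u_i')^2=\int(D_i')^2-2\int u_i'D_i'\ge\int(D_i')^2,
\]
and $\sum_i\int(D_i')^2\le1$. Since $D_i^{3/2}$ vanishes at both endpoints,
\[
\max D_i^{3/2}\le\tfrac12\int\big|(D_i^{3/2})'\big|\le\tfrac34\Big(\int D_i\Big)^{1/2}\Big(\int(D_i')^2\Big)^{1/2}.
\]
Cauchy--Schwarz gives $\sum_i\max D_i^{3/2}\le3/8$, and H\"older's inequality gives $\sum_i\max D_i\le n^{1/3}$. By homogeneity, $H_i(v_i)-H_{i-1}(v_i)\le\max D_i$.

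\emph{Second bound.} Fix an integer $G\ge1$ and let $\Sigma=G^{-1}\mathbb Z\cap[-1,1]$. We approximate $u_i$ by its supporting lines with slopes in $\Sigma$:
\[
c_i(s)=\min_{\theta\in[0,1]}\big(u_i(\theta)-s\theta\big),\qquad
\tilde u_i(\theta)=\max_{s\in\Sigma}\big(s\theta+c_i(s)\big),\qquad r_i=u_i-\tilde u_i\ge0 .
\]
Each $c_i(s)$ is nondecreasing in $i$ and grows by at most $1/2$ in total. So
\begin{equation}\label{eq:grid}
\sum_i\max(\tilde u_i-\tilde u_{i-1})\le\sum_i\sum_{s\in\Sigma}\big(c_i(s)-c_{i-1}(s)\big)\le G+\tfrac12 .
\end{equation}
Let $\theta\in(0,1)$ be a point where $u_i$ and $\tilde u_i$ are differentiable. The function $s\mapsto s\theta+c_i(s)$ is concave and is maximized at $u_i'(\theta)$. So it has a maximizer over $\Sigma$ within $1/G$ of $u_i'(\theta)$, and that maximizer equals $\tilde u_i'(\theta)$. Thus $|r_i'|\le1/G$. As $r_i$ vanishes at a minimizer of $u_i$, also $r_i\le1/G$.

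Extend $\tilde u_i$ and $r_i$ to $\mathbb R^2_+$ by homogeneity. The partial derivatives of the extension of $r_i$ are $r_i+(1-\theta)r_i'$ and $r_i-\theta r_i'$, so it is $(2/G)$-Lipschitz. Summation by parts gives
\[
\sum_i\big(r_i(v_i)-r_{i-1}(v_i)\big)\le r_n(v_n)+\sum_{1\le i<n}\big(r_i(v_i)-r_i(v_{i+1})\big)\le\frac{1+2\Gamma}{G}.
\]
Add \eqref{eq:grid} and choose $G=\lceil\sqrt{1+2\Gamma}\rceil$. The total is at most $2\sqrt{1+2\Gamma}+\frac32\le5\sqrt{1+\Gamma}$.
\end{proof}

Next we analyze the tracker. In the rest of this appendix, $V=V_T$ and $e_t=\|\hat q_t-q_t\|$.

\begin{lemma}\label{lem:tracker}
With probability at least $1-\delta$,
\[
W_T\le5(1+V),\qquad S_T=\tO(1+T^{1/3}V^{2/3}),\qquad \sum_te_t=\tO\big(T^{2/3}V^{1/3}+\sqrt T\big).
\]
\end{lemma}

\begin{proof}
Let $\bar q_I$ be the average of $q_t$ over $I$. Apply Hoeffding's inequality to each interval and each sign vector in $\{\pm1\}^K$. With probability at least $1-\delta$, we get $\|\bar y_I-\bar q_I\|\le\rho(|I|)$ for all $I$. Assume this.

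Let $I_1,I_2,\dots$ be the disjoint intervals that trigger jumps, let $d_i$ be the size of jump $i$, and put $\rho_i=\rho(|I_i|)$. For $i\ge2$ put $\nu_i=\|\bar q_{I_i}-\bar q_{I_{i-1}}\|$. Choosing a uniform round from each $I_i$ and using Jensen's inequality shows that $\sum\nu_i\le V$. We have $5\rho_i<d_i$ for all $i$, and $d_i\le\rho_{i-1}+\rho_i+\nu_i$ for $i\ge2$. Since $d_1\le2$, this gives $\sum d_i\le2+\frac25\sum d_i+V$, which proves the first claim.

The same inequalities give $4\rho_i<\rho_{i-1}+\nu_i$. So either $\rho_i\le\rho_{i-1}/2$, or $\nu_i>2\rho_i\ge|I_i|^{-1/2}$. The first case occurs at most $\log_4T$ times in a row. By H\"older's inequality, the second occurs at most $(\sum|I_i|)^{1/3}(\sum\nu_i)^{2/3}\le T^{1/3}V^{2/3}$ times. This proves the second claim.

For the third, cut $[T]$ at the multiples of an integer $\ell$, and remove the at most $S_T+1$ rounds that end with a jump. At most $T/\ell+S_T+2$ intervals remain. On each such interval $I$ the estimate $\hat q_t$ is constant, and $I$ did not trigger a jump, so $\|\hat q_t-\bar q_I\|\le6\rho(|I|)$. Also $\|q_t-\bar q_I\|$ is at most the variation within $I$. By Cauchy--Schwarz,
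\[
\sum_te_t\le2(S_T+1)+6\sqrt{LT(T/\ell+S_T+2)}+\ell V .
\]
Take $\ell=\min\{T,\lceil(T/V)^{2/3}\rceil\}$, with $\ell=T$ if $V=0$, and use $V\le2T$.
\end{proof}

We also need a standard fact. Let $Z_t\in[0,1]$ be adapted, with conditional means $\mu_t$. Each of the inequalities
\begin{equation}\label{eq:mart}
\sum Z_t\le2\sum\mu_t+\log(1/\delta),\qquad \sum\mu_t\le2\sum Z_t+2\log(1/\delta)
\end{equation}
holds with probability at least $1-\delta$. This follows from Markov's inequality, because $e^{Z_t}$ and $e^{-Z_t}$ have conditional means at most $e^{2\mu_t}$ and $e^{-\mu_t/2}$.

\begin{proof}[Proof of Theorems~\ref{thm:adaptive} and~\ref{thm:budget}]
We may draw the training and validation lists of each class in advance, independently of the labels and of the algorithm's coins. Define $h_t=\Train(\hat q_t,n_t)$ in every round, whether or not it is computed. Outside the warm-up, let $\xi_t$ indicate a repair, and put
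\[
\gamma_t=\big(\hat A_t(h_t)-\hat A_t(g_t)\big)_+\in[0,1].
\]
In the warm-up put $\xi_t=\gamma_t=0$. Let $\hat m=\sum_t\xi_t$ and $\bar n_{t,k}=\max\{n_{t,k},1\}$. We assume the events of Definition~\ref{def:trainer} and Lemma~\ref{lem:tracker}. Steps 1 and 2 below each add failure probability $2\delta$.

\emph{Step 1: reduction to the validation data.} Condition on the labels, the coins and the training lists. This fixes every $\hat q_t$, $n_t$, $h_t$ and $\xi_t$, and leaves the validation lists i.i.d. The classifier $g_t$ is determined by $t$ and by the library positions of the referees selected in round $t$ and in the earlier repair rounds. A library has at most $T+1$ entries when a selection is made. So all $g_t$ and $h_t$ belong to a set of at most $2T(T+1)^{K^2(\hat m+1)}$ classifiers that does not depend on the validation lists. By Hoeffding's inequality, with probability at least $1-\delta$, every $f$ in this set satisfies
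\[
|\hat P_{t,k}(f=k)-P_k(f=k)|\le\sqrt{C/\bar n_{t,k}}\quad\text{for all }t,k,
\]
where $1\le C=\tO(\hat m+1)$. Put $s_t=\sum_kq_t(k)\bar n_{t,k}^{-1/2}$. An average of numbers in $[0,1]$ changes by at most $e_t/2$ when the weights $q_t$ are replaced by $\hat q_t$. Hence
\begin{align*}
A^*_{q_t}-A_{q_t}(h_t)&\le\tfrac32e_t+\sqrt{2\log(2KT|\cH|/\delta)}\;s_t,\\
A_{q_t}(h_t)-A_{q_t}(f_t)&\le\gamma_t+e_t+2\sqrt C\,s_t .
\end{align*}
Now $s_t$ is the mean of $\bar n_{t,y_t}^{-1/2}$ given the earlier labels, and $4\bar n_{t,k}\ge N_{t,k}+1$. Thus $\sum_t\bar n_{t,y_t}^{-1/2}\le4\sqrt{KT}$, and \eqref{eq:mart} gives $\sum_ts_t=\tO(\sqrt T)$. Together with Lemma~\ref{lem:tracker}, this yields
\begin{equation}\label{eq:reduce}
R_T\le\sum_t\gamma_t+\tO\big(R^\star(V)+\sqrt{T\hat m}\big).
\end{equation}

\emph{Step 2: charging to the hulls.} Apply Lemma~\ref{lem:repair} to the distributions $\hat P_{t,k}$. The selected referees are optimal in their libraries. So in a repair round, $\gamma_t$ is at most the sum over pairs of the increase in $\max_{b\in\cB_{jk}}\hat A_t(b)$. Within an epoch the $\hat P_{t,k}$ are fixed. Lemma~\ref{lem:hull} therefore applies to each pair and each epoch, with the directions $(\hat q_t(j),\hat q_t(k))$ of the repair rounds. For every interval $I$ we obtain
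\[
\sum_{t\in I}\xi_t\gamma_t\le(1+K\log_2T)\binom K2\min\Big\{\Big(\sum_{t\in I}\xi_t\Big)^{1/3},\,5\sqrt{W_{\max I}}\Big\}.
\]
A \emph{phase} is a maximal interval of rounds outside the warm-up on which $p_t$ is constant. There is one phase in budget mode, and there are $O(\log T)$ in adaptive mode. Given all the data, the phases and their rates are fixed, and $\gamma_t$ depends only on the coins before round $t$. Apply \eqref{eq:mart} to $\xi_t$ and to $\xi_t\gamma_t$ in each phase, with $\delta/T$ in place of $\delta$. Every rate satisfies $pT\ge1$. So every phase $I$, with rate $p$, has
\begin{equation}\label{eq:phase}
\sum_{t\in I}\xi_t\le2pT+\log(T/\delta),\qquad
\sum_{t\in I}\gamma_t=\tO\Big(\frac1p\min\big\{(pT)^{1/3},\sqrt{W_{\max I}}\big\}\Big).
\end{equation}
With $p=m/T$ and $W_T\le5(1+V)$, equations \eqref{eq:reduce} and \eqref{eq:phase} prove Theorem~\ref{thm:budget}.

\emph{Step 3: adaptive mode.} The warm-up makes at most $1+K\log_2T+\min\{S_T,T^{1/3}\}$ calls. If it never ends, Theorem~\ref{thm:adaptive} follows from \eqref{eq:reduce} and Lemma~\ref{lem:tracker}. Otherwise $T^{1/3}<S_T$, and Lemma~\ref{lem:tracker} gives
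\begin{equation}\label{eq:exit}
T^{1/3}=\tO(1+T^{1/3}V^{2/3}),\qquad\text{hence}\qquad T^{2/3}=\sqrt{T\cdot T^{1/3}}=\tO(R^\star(V)).
\end{equation}
Consider a phase $I$ with $\omega_t=\omega$. If $\omega<T^{1/4}$, then $W_{\max I}\le\omega$. If $\omega\ge T^{1/4}$, then $(pT)^{1/3}=T^{1/9}\omega^{1/18}\le\sqrt\omega$. In both cases \eqref{eq:phase} gives $\sum_{t\in I}\gamma_t=\tO(T^{2/3}\omega^{1/3})$. Since $\omega\le10\min\{1+V,T^{1/4}\}$,
\[
\sum_t\gamma_t=\tO\big(T^{2/3}(1+V)^{1/3}\big),\qquad
\hat m=\tO\big(\min\{T^{1/3}(1+V)^{1/6},\,T^{3/8}\}\big).
\]
The regret bound now follows from \eqref{eq:reduce} and \eqref{eq:exit}. The bound on the number of calls is immediate for $V\ge1$. For $V<1$ the number of calls is $\tO(T^{1/3})$, and \eqref{eq:exit} gives the claim.
\end{proof}

\section{Omitted proofs from Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:proper}]
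Let $d=\lfloor K/2\rfloor\ge8\log T$ and $\cX=[d]$. At each point $c$ place two classes $(c,+)$ and $(c,-)$, both concentrated on $c$. A leftover class gets probability zero. Let $\cH=\{\pm1\}^d$, where a hypothesis chooses one of the two classes at each point.

A Hamming ball of radius $d/4$ contains at most a fraction $e^{-d/8}\le1/T$ of the cube. So we can greedily choose $4m$ sign vectors at mutual distance at least $d/4$. Split the horizon into $4m$ stages of length at most $T/(2m)$, one for each vector $\sigma$. In that stage put
\[
q(c,\pm)=\frac{1\pm\eta\sigma_c}{2d},\qquad \eta=\min\{1,V/(8m)\}.
\]
Then $V_T\le8m\eta\le V$. The regret of $h$ in one round is $\eta/d$ times its distance from $\sigma$. Each $h$ is at distance less than $d/8$ from at most one of the chosen vectors. So at least $T/2$ rounds have regret at least $\eta/8$, and no round has negative regret.
\end{proof}

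\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We construct a random instance with $n$ stages. In each stage one more piece of information about classes 1 and 2 becomes useful, and the trainer can reveal it only from that stage on. Set
\[
D=16J^2,\qquad M=\max\big\{1,\lfloor\min\{\sqrt V,m^{1/3}\}\rfloor\big\},\qquad a=\frac{\min\{1,V\}}{4DB^3},
\]
\[
n_0=\frac{M(4M^2-1)}3,\qquad \ell=\Big\lceil\frac{4m}{n_0}\Big\rceil,\qquad n=\ell n_0,\qquad
\beta=\frac1{2\ell(2M+1)},\qquad \epsilon=\frac{\beta a}{8M}.
\]
Since $n_0\le4m/3$, we have
\begin{equation}\label{eq:params}
4m\le n\le6m\le T,\qquad \frac{aM}{48}\le n\epsilon=\frac{a(2M-1)}{48}\le\frac{aM}{24}.
\end{equation}

\emph{Step 1: a martingale.} Place mass $1/(2M+1)$ on each integer site $s$ with $|s|\le M$. A \emph{move} at $s$ sends mass $\beta/2$ from $s$ to each of $s\pm1$. In sweep $r=1,\dots,M^2$, visit the sites with $s^2<r$ from left to right and make $\ell$ moves at each. The number of moves is $\ell\sum_{|s|<M}(M^2-s^2)=n$. Let $s_i$ be the site of move $i$.

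We check that no mass becomes negative. At any time during sweep $r$, the number of moves made so far at $s\in\mathbb Z$ is
\[
o(s)=\ell\big[(r-1-s^2)_++\vartheta(s)\big]\quad\text{with }\vartheta(s)\in[0,1].
\]
Both terms in the bracket have second differences at least $-2$. So the mass at a site $|s|\le M$ is
\[
\frac1{2M+1}+\frac\beta2\big(o(s-1)-2o(s)+o(s+1)\big)\ge\frac1{2M+1}-2\beta\ell=0 .
\]

Give site $s$ the value $\lambda(s)=1+as/(2M)$. Follow a random particle, which takes part in a move at its site with probability $\beta$ divided by the mass there. Its values form a martingale $\Lambda_0,\dots,\Lambda_n$ with mean one and $|\Lambda_i-\Lambda_{i'}|\le a$. All probabilities are rational, so we can realize the martingale on a finite set $\Omega$ with the uniform measure. By duplicating points, take $|\Omega|\ge32T/\epsilon$.

For $w\in\Delta_K$ define $U_i(w)=\E\max\{w_1\Lambda_i/2,\,w_2\}$. The increment $U_i-U_{i-1}$ is $\beta/2$ times the second difference of $s\mapsto\max\{w_1\lambda(s)/2,w_2\}$ at $s_i$. Hence
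\begin{equation}\label{eq:inc}
0\le U_i(w)-U_{i-1}(w)\le w_1\epsilon,\qquad U_n(w)-U_0(w)\le w_1a/2,
\end{equation}
and the increment equals $w_1\epsilon$ when $w_2=w_1\lambda(s_i)/2$.

\emph{Step 2: class-conditionals and locks.} Besides classes 1 and 2, take $D$ \emph{lock classes}, with $16J$ of them at each \emph{level} $j=0,\dots,J-1$. Each of the remaining $K-D-2\ge1$ classes is concentrated on a point of its own. The rest of $\cX$ consists of $|\Omega|$ \emph{names} and of points $(c,u)$, where $c$ is a lock class and $u\in[2B]$. Match the names to $\Omega$ by a uniformly random bijection, so that each $\Lambda_i$ becomes a function on names. Put
\[
\kappa_j=\min\{B^{j+1}\epsilon,\,a/2\},\qquad \phi_j(u)=1+8BD\kappa_j\big(u-B-\tfrac12\big).
\]
The function $\phi_j$ has mean one on $[2B]$, and $|\phi_j-1|\le4B^2Da\le1/2$. The other class-conditionals are as follows.
\begin{itemize}
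\item $P_2$ is uniform on the names.
\item $P_c$, for a lock class $c$, is uniform on the $2B$ points $(c,u)$.
\item $P_1$ gives mass $\Lambda_n(x)/(2|\Omega|)$ to each name $x$, and mass $\phi_j(u)/(4BD)$ to each point $(c,u)$ with $c$ at level $j$.
\end{itemize}

A \emph{setting} $\sigma\in\{0,\dots,2B\}$ of lock $c$ predicts $c$ at $(c,u)$ if $u\le\sigma$, and predicts 1 otherwise. Under weights $w$, the advantage of predicting $c$ at $(c,u)$ is
\[
d_u=\frac{w_c}{2B}-\frac{w_1\phi_j(u)}{4BD},\qquad\text{so that}\qquad d_u-d_{u+1}=2w_1\kappa_j .
\]
Thus some setting is Bayes optimal on the points of the lock. The \emph{cost} of a setting is the accuracy it loses against that optimum. Two different even settings disagree at two consecutive points $u,u+1$, so their costs add up to at least $|d_u|+|d_{u+1}|\ge2w_1\kappa_j$. Hence at most one even setting costs less than $w_1\kappa_j$.

A \emph{password} for level $j$ assigns a setting in $\{2,4,\dots,2B\}$ to each lock of that level. Its cost is the sum of the costs of these settings. Call it \emph{cheap} for $w$ if its cost is less than $w_1\kappa_j$. We have shown that
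\begin{equation}\label{eq:cheap}
\text{for every $w$, at most one of the $B^{16J}$ passwords of a level is cheap.}
\end{equation}
For each $j$ and each integer $0\le v\le n/B^j$, draw a uniform level-$j$ password $\pi_{j,v}$. These draws are independent of each other and of the bijection.

\emph{Step 3: hypotheses and marginals.} For $0\le i\le n$, let $\cH_i$ consist of the classifiers of the following form.
\begin{itemize}
\item On names, predict 1 if $\Lambda_i$ exceeds a chosen threshold, and 2 otherwise.
\item On each lock, use a chosen setting. Whenever digit $j$ of $i$ in base $B$ is nonzero, the settings at level $j$ must equal $\pi_{j,\lfloor i/B^j\rfloor}$.
\item On the points of the remaining classes, predict correctly.
\end{itemize}
Let $\cH=\bigcup_i\cH_i$. Then $|\cH|\le(n+1)(2M+2)(2B+1)^D$, and $n<B^J$ gives $\log|\cH|=O(K\log B)$. Let $F(w)$ be the Bayes accuracy contributed by the points other than names. Then
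\begin{equation}\label{eq:value}
\max_{h\in\cH_i}A_w(h)=U_i(w)+F(w)-\sum_{j:\ \text{digit $j$ of $i$ is nonzero}}\mathrm{cost}_w\big(\pi_{j,\lfloor i/B^j\rfloor}\big).
\end{equation}
The trainer returns an exact maximizer of $A_w$. It breaks ties by the smallest index $i$, and then by a fixed order on thresholds and settings.

Split the horizon into stages $1,\dots,n$, each of length between $1$ and $2T/n$. In stage $i$ use the marginal $q^i$ with
\[
q^i(1)=\frac14,\qquad q^i(2)=\frac{\lambda(s_i)}8,\qquad q^i(c)=\frac{\phi_j(\sigma_c)}{8D},
\]
where $c$ is a lock at level $j$ and $\sigma_c$ is its setting in $\pi_{j,\lfloor i/B^j\rfloor}$. These masses add up to at most $5/8$, and the remaining classes share the rest equally. Every coordinate is at least $1/(16K)$. Under $q^i$ we have $d_{\sigma_c}=0$, so all the passwords $\pi_{j,\lfloor i/B^j\rfloor}$ have cost zero. By \eqref{eq:value},
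\begin{equation}\label{eq:comp}
A^*_{q^i}\ge U_i(q^i)+F(q^i).
\end{equation}

We next bound the variation. The coordinate $q^i(2)$ moves by at most $a/4$ per sweep, counting the transition to the next sweep. The password at level $j$ changes at most $n/B^j$ times, and each change moves the lock coordinates by at most $32JB^2\kappa_j\le32JB^{j+3}\epsilon$. So the locks contribute at most $2DB^3n\epsilon$ in total. The remaining classes at most double the sum. By \eqref{eq:params},
\[
V_T\le\frac{aM^2}2+\frac{DB^3aM}6\le DB^3aM^2\le V .
\]

\emph{Step 4: the trainer does not run ahead.} Call $\pi_{j,v}$ \emph{fresh} in stage $i$ if $v>\lfloor i/B^j\rfloor$. Suppose that the learner queries $w$ in stage $i$ and that no fresh password is cheap for $w$. We claim that the answer has index at most $i$.

Take any $i'>i$, and let $j$ be the highest digit in which $i'$ and $i$ differ. That digit of $i'$ is nonzero, and $\pi_{j,\lfloor i'/B^j\rfloor}$ is fresh, so it costs at least $w_1\kappa_j$. Obtain $i''\le i$ by setting digits $0,\dots,j$ of $i'$ to zero. The constraints on $\cH_{i''}$ are exactly those on $\cH_{i'}$ at levels above $j$. Since $i'-i''<B^{j+1}$, \eqref{eq:inc} gives $U_{i'}(w)-U_{i''}(w)\le w_1\kappa_j$. By \eqref{eq:value}, the best member of $\cH_{i''}$ is at least as accurate as the best member of $\cH_{i'}$. The tie-breaking rule proves the claim.

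Define the \emph{truncated game} by letting the trainer maximize only over $\cH_0\cup\dots\cup\cH_i$ in stage $i$. Regret is still measured against $\cH$. In this game, everything the learner sees up to the end of stage $i$, including the marginals, is independent of the passwords that are fresh in stage $i$. There are at most $\sum_jn/B^j\le2n$ of them. By \eqref{eq:cheap} and a union bound over the calls, the probability that some query makes a fresh password cheap is at most $2nmB^{-16J}$. Otherwise the true and truncated games coincide. Since $|R_T|\le T$, their expected regrets differ by at most
\[
4nmT\,B^{-16J}\le T^3B^{-16J}\le T\epsilon/32 .
\]
For the last inequality, \eqref{eq:params} and $V\ge1/T$ give $\epsilon\ge1/(192DB^3T^2)$. Then $D\le16B^{2J}$ and $B^J\ge T+1\ge7$ give $32T^2/\epsilon\le98304\,B^{9J}\le B^{16J}$.

\emph{Step 5: regret in the truncated game.} Generate each example that falls on a name by first drawing its point of $\Omega$, independently of the bijection. Let $\cI_t^i$ be the $\sigma$-field generated by
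\begin{itemize}
\item the learner's randomness and all the passwords,
\item the examples before round $t$, together with their points of $\Omega$, and
\item the values of $\Lambda_0,\dots,\Lambda_i$ at every name.
\end{itemize}
Given $\cI_t^i$, within each level set of $(\Lambda_0,\dots,\Lambda_i)$ the unseen names are matched uniformly to the unseen points. By the martingale property, $\Lambda_n-\Lambda_i$ sums to zero on each level set. Its absolute value is at most one, and fewer than $T$ names have been seen. Therefore
\[
\sum_{\text{names }x}\big|\E[\Lambda_n(x)\mid\cI_t^i]-\Lambda_i(x)\big|\le2T .
\]
It follows that every $\cI_t^i$-measurable classifier $f$ satisfies
\begin{equation}\label{eq:info}
\E[A_{q_t}(f)\mid\cI_t^i]\le U_i(q_t)+F(q_t)+T/|\Omega| .
\end{equation}

Let round $t$ lie in stage $i$. Let $E_t$ be the event that the learner makes no call in stage $i$ before committing to $f_t$. The classifier $f_t$ is $\cI_t^i$-measurable. The event $E_t$ belongs to $\cI_t^{i-1}$, and on this event $f_t$ equals an $\cI_t^{i-1}$-measurable classifier. Also $U_i(q^i)-U_{i-1}(q^i)=\epsilon/4$, by the equality case of \eqref{eq:inc}. Apply \eqref{eq:info} with $i-1$ on $E_t$ and with $i$ on its complement, and compare with \eqref{eq:comp}. The expected regret of round $t$ is at least
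\[
\frac\epsilon4\Pr(E_t)-\frac\epsilon{32}.
\]
At most $m$ stages contain a call, and they cover at most $2mT/n\le T/2$ rounds. So $\sum_t\Pr(E_t)\ge T/2$. Returning to the true game by Step 4, we get
\[
\E R_T\ge\frac{T\epsilon}8-\frac{T\epsilon}{32}-\frac{T\epsilon}{32}=\frac{T\epsilon}{16}.
\]
Finally, $\epsilon\ge aM/(288m)$ by \eqref{eq:params}, and $aM\ge\min\{V,\sqrt V,m^{1/3}\}/(128J^2B^3)$. Since $16\cdot288\cdot128<10^6$, the stated bound holds on average over the passwords and the bijection. It therefore holds for some fixed choice of them.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
For the upper bound take $\delta=1/T$. Use Theorem~\ref{thm:adaptive} if $V\le T^{1/4}$. Otherwise use Theorem~\ref{thm:budget} with $m=\lceil\sqrt{T/V}\rceil$, for which both $Tm^{-2/3}$ and $\sqrt{Tm}$ are $O(T^{2/3}V^{1/3})$. If the learner is about to exceed the stated number of calls, let it stop calling and predict arbitrarily. The failure events add at most $6$ to the expected regret.

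For the lower bound apply Theorem~\ref{thm:lower} with $B=2$ and $J=\lceil\log_2(T+1)\rceil$. On its instances $R^\star(V)=\tO(T^{2/3}V^{1/3})$, because $V\ge T^{-1/2}$. A budget $m>T/6$ is already $\Omega(m^\star(V))$. If $m\le T/6$ and the regret is $\tO(R^\star(V))$, then one of $V/m$, $\sqrt V/m$ and $m^{-2/3}$ is $\tO((V/T)^{1/3})$. Each of the three cases gives $m^\star(V)=\tO(m)$.
\end{proof}

\end{document}
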